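# Exact evaluation of bivariate one-sample Kolmogorov–Smirnov statistics in $O(n\log n\,(\log\log n)^2)$ expected time, with an $\Omega(n\log n)$ oracle lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be any continuous distribution function on the plane, given by an oracle that evaluates it in one step. We compute the exact Kolmogorov–Smirnov distance between $F$ and any $n$ points in $O(n\log n\,(\log\log n)^2)$ expected time, using a randomized algorithm that never errs. The standard method is quadratic. We also prove that $\Omega(n\log n)$ evaluations of $F$ are necessary in the worst case, even if all other computation is free. In every fixed dimension $d\ge3$ the worst-case number of evaluations is $n^{d-1}$ up to logarithmic factors. For planar product distributions, and so for planar star discrepancy, we obtain deterministic time $O(n\log n\log\log n)$.

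## 1 Introduction

### 1.1 Background

Kolmogorov's test [1] compares a sample with a hypothesized distribution $F$. Its bivariate forms, due to Peacock [2] and to Justel, Peña and Zamar [3], examine about $n^2$ corners. The common shortcut of using only the sample points as corners [4] changes the statistic.

Zawistowski [5] removed the quadratic cost for the *two-sample* statistic. His sweep keeps the extrema of expanding sums in a search tree and takes $O(n\log n)$ time. Approximations of the two-sample statistic in higher dimensions are studied in [6]. The sweep needs both distributions to have few atoms, whereas a general $F$ gives a different mass to each of $n^2$ grid cells.

When $F$ is uniform, the one-sample statistic is the star discrepancy. The test of [3] transforms the data to this case. Dobkin, Eppstein and Mitchell [7] solve it in $O(n\log^2n)$ time with convex hulls, which depend on the formula $F(x,y)=xy$. We know of no published subquadratic worst-case bound for general $F$.

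We determine the cost of the general problem almost exactly. Throughout, $F$ is continuous and given by an oracle, and the sample is arbitrary.

- In the plane, $O(n\log n\,(\log\log n)^2)$ expected time suffices, and so does $O(n\log^2n)$ deterministic time. For product distributions the deterministic bound is $O(n\log n\log\log n)$, which improves on [7] (Theorem 2.6).
- In the plane, $\Omega(n\log n)$ evaluations of $F$ are necessary, also for randomized algorithms (Theorem 3.5). This bound does not come from sorting: on the line, $n$ evaluations suffice.
- For fixed $d\ge3$, $\Omega(n^{d-1})$ evaluations are necessary and $O(n^{d-1}\log n\,(\log\log n)^2)$ expected time suffices (Theorems 3.6 and 2.6).

The lower bounds concern algorithms that know $F$ only through the oracle. They do not apply to a fixed, explicitly known $F$.

Our algorithms search a matrix that has the Monge property except at $n$ places. The basic splitting step extends the divide-and-conquer search of Aggarwal, Klawe, Moran, Shor and Wilber [8]. The use of a random subset as a guide follows Clarkson and Shor [9], and Chan [10] applied it to partial Monge matrices. Here the subset predicts the paths that pairs of columns will take, and each prediction is checked by a binary search.

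The closest lower bound we know is Klawe's $\Omega(n\alpha(n))$ for certain partial totally monotone matrices [11], where $\alpha$ is the inverse Ackermann function. The pattern of ties in our planar construction resembles the hypercube matrices of extremal 0–1 matrix theory [12].

### 1.2 One-sample Kolmogorov statistics

Let $F_n(z)$ be the fraction of the sample points that are coordinatewise at most $z$. The statistic is

$$D=\sup_z|F_n(z)-F(z)|.\tag{1}$$

We use the real RAM. One evaluation of $F$ costs one step, and its arguments may be $\pm\infty$.

In the plane, let $\xi_1<\dots<\xi_u$ and $\eta_1<\dots<\eta_v$ be the distinct sample coordinates. Put $\xi_0=\eta_0=-\infty$ and $\xi_{u+1}=\eta_{v+1}=+\infty$. On the cell $[\xi_i,\xi_{i+1})\times[\eta_j,\eta_{j+1})$ the function $F_n$ is constant, while $F$ is monotone and continuous. Hence

$$D=\max_{0\le i\le u,\ 0\le j\le v}\max\{F(\xi_{i+1},\eta_{j+1})-F_n(\xi_i,\eta_j),\ F_n(\xi_i,\eta_j)-F(\xi_i,\eta_j)\}.\tag{2}$$

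A matrix $M(y,x)$ is **Monge** if, for all columns $a<b$, the difference $M(y,b)-M(y,a)$ is nonincreasing in the row $y$. Given such a matrix and weighted points $(x_i,y_i,w_i)$, consider

$$A(y,x)=M(y,x)+E(y,x),\qquad E(y,x)=\sum_{i:\ x_i\le x,\ y_i\le y}w_i.\tag{3}$$

The problem solved in [5] is the case $M=0$.

**Lemma 1.1.** *After sorting, evaluating (1) in the plane reduces to finding the least entry of two matrices of the form (3). Each has $O(n)$ rows, columns and points, and an entry of $M$ costs $O(1)$ steps.*

*Proof.* Negate the two expressions in (2). For the first, take $M(j,i)=-F(\xi_{i+1},\eta_{j+1})$ and $E(j,i)=F_n(\xi_i,\eta_j)$. For the second, reverse the columns and take

$$M(j,i)=F(\xi_{u-i},\eta_j)-F_n(\infty,\eta_j),\qquad E(j,i)=F_n(\infty,\eta_j)-F_n(\xi_{u-i},\eta_j).$$

Both matrices $M$ are Monge because $F$ gives nonnegative mass to rectangles. Both matrices $E$ have the form in (3), with weights $1/n$. □

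## 2 Evaluating minima of a Monge matrix plus expanding sums

### 2.1 Slabs and pieces

Let (3) have $O(n)$ rows, columns and points. Repeat the last row until the rows are $1,\dots,2^m-1$, with $m\ge2$ and $2^m=O(n)$.

A **slab** of level $j\in\{0,\dots,m\}$ consists of the rows strictly between $t2^{m-j}$ and $(t+1)2^{m-j}$. We call these two numbers its lower and upper boundary. For $j<m$, the middle row divides the slab into a lower and an upper slab of level $j+1$. Every row is the middle row of exactly one slab. Slabs of level $m$ are empty and are identified by their boundaries.

Within a slab, divide the columns into intervals called **pieces**. A piece starts at the first column and at each $x_i$ whose $y_i$ lies in the slab. A **node** is a slab together with one of its pieces. Fix $K=O(n)$ that bounds both the number of columns and the number of nodes on any level.

The piece of a node lies inside one piece of the lower slab and one piece of the upper slab. These two nodes are its lower and upper **successors**. The piece of any node of positive level is the disjoint union of the pieces of its predecessors.

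Let $\nu$ be a node whose slab has lower boundary $y_0$. For a column $x$ of its piece, put $e(x)=E(y_0,x)$. For each row $y$ of the slab, $E(y,x)-e(x)$ is constant over the piece. Let $c_\nu$ be this constant at the middle row.

Whenever we store a column at a node, we store $e(x)$ with it. The value is unchanged in the lower successor and increases by $c_\nu$ in the upper successor. The numbers $c_\nu$ are prefix sums over the points of a slab. Sorting the points once and distributing them level by level therefore gives all nodes, successors and constants in $O(Km)$ time.

Column $a$ **beats** column $b$ at row $y$ if $(A(y,a),a)$ is lexicographically smaller than $(A(y,b),b)$. The **best** column of a set beats all the others.

**Lemma 2.1.** *Let $a<b$ be stored at the same node. They can be compared at any row of its slab in $O(1)$ steps. If $b$ beats $a$ at one such row, it does so at all higher rows of the slab. If $a$ beats $b$ at one such row, it does so at all lower rows of the slab.*

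*Proof.* On the slab, $A(y,b)-A(y,a)=M(y,b)-M(y,a)+e(b)-e(a)$. This is nonincreasing in $y$. □

### 2.2 Keeping track of candidate columns

We define a task for each pair of levels $p<q$, and write $h=q-p$. Its input is a sorted list of columns for each node of level $p$, taken from the piece of that node. Let $N$ be the total length of these lists.

The **pool** of a node of level $p$ is its input list. The pool of a later node is the union of the pools of its predecessors. The **winner** of a node with nonempty pool is the best column of the pool at the middle row. A sorted list is **complete** for a node if it is a subset of the pool and contains the best pool column for every row of the slab.

**Task $(p,q)$.** Find the winners on levels $p,\dots,q-1$. Also find complete lists for level $q$ of total length at most $N+Kh$.

If the input of Task $(0,m)$ contains all columns, the least entry of $A$ is the least of the values of the winners at their middle rows.

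To **split** a complete list, send the entries up to and including the winner to the lower successor. Send the entries from the winner onwards to the upper successor. Each successor concatenates what it receives.

**Lemma 2.2.** *Splitting complete lists on one level gives complete lists on the next and adds at most $K$ entries. Consequently Task $(p,p+1)$ takes $O(N+K)$ time, and the least entry of $A$ can be found deterministically in $O(n\log^2n)$ time.*

*Proof.* By Lemma 2.1, an entry to the right of the winner loses to it throughout the lower slab. An entry to its left loses to it throughout the upper slab. The best column of a successor's pool is best in the pool of one predecessor, so it is passed on. Only the winners are duplicated.

Winners can be found by scanning the lists. Starting from all columns, the lists of level $j$ have total length at most $K(j+1)$. Scanning all levels thus costs $O(Km^2)$. □

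Lemma 2.1 also gives a **deletion rule**. An entry beaten at the middle row by pool columns on both sides of it is best at no row of the slab. Deleting it keeps the list complete.

### 2.3 Correcting a guess

The scans are expensive because an entry is examined again on every level. Approximate winners let us avoid this.

A **guess** assigns to every node $\nu$ of levels $p,\dots,q-1$ either a pool column $g(\nu)$, with its stored value, or $g(\nu)=-\infty$. In the first case let $\rho(\nu)$ be the number of pool columns that beat $g(\nu)$ at the middle row. In the second let $\rho(\nu)$ be the size of the pool.

**Lemma 2.3.** *Given any guess, Task $(p,q)$ can be solved in time*

$$O\Big(\big(N+Kh+\sum_\nu\rho(\nu)\big)\log m\Big).$$

*Proof.* We split level by level, deleting some entries on the way.

*Routes and expiry.* A **link** is a pair $(a,b)$, $a<b$, of consecutive entries of a list. It is **falling** at a row if $b$ beats $a$ there.

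The **route** of a column $b$ from a node $\nu$ is defined by the guess. At each node $\mu$ it moves to the lower successor if $b\le g(\mu)$ and to the upper successor otherwise. Let $f_\nu(b)$ be the slab of level $q$ in which it ends. This slab determines all slabs on the route.

The route is *right* for the link $(a,b)$ at $\mu$ if

$$(a,b)\text{ is falling at the middle row of }\mu\iff b\le g(\mu).$$

The **expiry** of a link at $\nu$ is the first level at which the route of $b$ from $\nu$ is not right. It is $\infty$ if there is no such level.

Along a route, the middle rows at which it turns down decrease, and those at which it turns up increase. By Lemma 2.1, all turns before level $j$ are right exactly when the last downward and the last upward turn before $j$ are right, where these exist. Those turns occur at the boundaries of the level-$j$ slab that lie inside the slab of $\nu$. So, given $f_\nu(b)$ and the two stored values, binary search over $j$ finds the expiry in $O(\log m)$ steps. We call this **dating** the link.

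*Processing a node.* At a node $\nu$ with a nonempty list, write $g=g(\nu)$. Apart from dating, all comparisons are made at the middle row.

1. Date every undated link. Extract the links that expire on this level.
2. Mark the endpoints of these links, both ends of the list, and the last entry that is at most $g$. Let $\sigma$ be the best marked entry.
3. Delete entries beaten by both neighbours until none is left. Start from the marked entries, and recheck the two neighbours after each deletion.
4. If $g\ne-\infty$, delete the entries strictly between $\sigma$ and $g$ that are beaten by $g$.
5. Split at $\sigma$. New links, and extracted links that survive, are left undated.

An unmarked entry has two links, and either both are falling or neither is. Thus every local minimum or maximum of the list is marked. It follows that $\sigma$ is the winner and that step 3 misses nothing. Steps 3 and 4 obey the deletion rule.

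After step 3 the list falls up to $\sigma$ and rises afterwards. The entries deleted in step 4 are therefore consecutive, and are found by walking from the position of $g$ towards $\sigma$. The shape of the list is preserved.

In step 5 a link $(a,b)$ goes down exactly when it is falling, that is, when $b\le\sigma$. A surviving link that has not expired therefore follows its route, and its expiry stays valid. Lemma 2.2 now shows that the task is solved.

*Counting operations.* At most $N+Kh$ entries are ever created, which bounds the number of deletions. Each deletion or concatenation creates at most one link. Hence $O(N+Kh)$ links are created.

A link $(a,b)$ is dated again only if it expires and survives. In that case exactly one of $b\le\sigma$ and $b\le g$ holds. If $g$ is a column, step 4 ensures that $b=g$ or $b$ beats $g$. If $g=-\infty$, the whole list has at most $\rho(\nu)$ entries. So at most $\rho(\nu)+1$ links expire and survive at $\nu$. The total number of datings, extractions, comparisons outside dating, and deletions is $O(N+Kh+\sum\rho(\nu))$.

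*Storing the lists.* Store a list of length $\ell$ as a sequence of chunks with at most $m$ entries each. Join adjacent chunks whenever their total size is at most $m$, so that there are $O(1+\ell/m)$ chunks.

Each chunk is a balanced search tree. It keeps lazy additive tags for the values $e(x)$, and subtree minima of the expiries. Undated links have expiry $-1$. An access, update, split or join in a chunk costs $O(\log m)$. One pass over the chunks finds the undated or expiring links in sorted order, locates $g$, or adds $c_\nu$ to all stored values.

Beyond $O(\log m)$ for each operation counted above, a node therefore costs $O((1+\ell/m)\log m)$. The lengths of all lists sum to at most $(h+1)(N+Kh)$, and $h\le m$. The total is within the claimed bound.

*Finding the routes.* We compute the step functions $f_\nu$ in advance, from level $q$ back to level $p$. On level $q$ they are constant. On earlier levels, $f_\nu$ agrees with the function of the lower successor on the columns up to $g(\nu)$, and with that of the upper successor on the rest.

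The predecessors of a node use disjoint intervals of its function. So the total number of steps grows by at most $2K$ per level, and is $O(Kh)$ on every level.

Store the steps in chunks as above, using path copying so that earlier trees remain available. One pass over the chunks of a node, with $O(1)$ splits and joins per predecessor, distributes its function. There are $O(Kh+Kh^2/m)=O(Kh)$ chunks over all nodes, so this takes $O(Kh\log m)$ time. The links dated at $\nu$ are produced in sorted order. Their values $f_\nu(b)$ therefore cost one more pass and $O(\log m)$ each. □

### 2.4 Algorithm for one-sample Kolmogorov statistics

Algorithm 1 obtains its guess from a random quarter of the entries.

**Algorithm 1: Solve$(p,q,L)$.**

> **Data:** levels $p<q$ and input lists $L$
> **Result:** a solution of Task $(p,q)$
>
> **if** $q=p+1$ **then return** the result of scanning and splitting $L$;
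> $L'\leftarrow$ keep each entry of $L$ independently with probability $1/4$;
> $r\leftarrow\lfloor(p+q)/2\rfloor$;
> $(g\text{ on levels }p,\dots,r-1;\ L'')\leftarrow$ Solve$(p,r,L')$;
> $g\text{ on levels }r,\dots,q-1\leftarrow$ the winners from Solve$(r,q,L'')$;
> put $g(\nu)=-\infty$ wherever no winner was returned;
> **return** the result of Lemma 2.3 for $L$ and $g$.

**Lemma 2.4.** *Algorithm 1 is always correct. Started on levels $(0,m)$ with all columns, it finds the least entry of (3) in $O(n\log n\,(\log\log n)^2)$ expected time.*

*Proof.* By induction, the lists $L''$ are complete for the input $L'$. On all levels $p,\dots,q-1$, therefore, $g(\nu)$ is the winner for the input $L'$, or $-\infty$ if that pool is empty. This is a valid guess, and Lemma 2.3 gives correctness.

Order the pool of $\nu$ from best to worst at the middle row. Then $\rho(\nu)$ is the length of the initial run of columns that were not kept. Hence $\mathbb E\rho(\nu)\le\sum_{i\ge1}(3/4)^i=3$. Excluding recursion, a call takes $O((N+Kh)\log m)$ expected time.

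Given the input of a call, its two recursive calls receive at most $N/4$ and $N/4+Kh$ entries in expectation. Calls at the same recursion depth have disjoint ranges of levels, so their values of $h$ sum to at most $m$. The expected total input length $S_i$ at depth $i$ thus satisfies

$$S_0\le K,\qquad S_{i+1}\le S_i/2+Km.$$

So $S_i\le2Km$, and each depth costs $O(Km\log m)$. There are $O(\log m)$ depths. □

For product distributions no guess is needed.

**Lemma 2.5.** *Suppose $M(y,x)=r(y)-s(y)t(x)$, where $r,s,t$ are given and $s,t$ are nondecreasing. Then the least entry of (3) can be found deterministically in $O(n\log n\log\log n)$ time.*

*Proof.* Represent an entry $x$ by the point $(t(x),e(x))$. The best entry at row $y$ minimizes $e(x)-s(y)t(x)$. An entry on or above the segment joining its neighbours is never best. Of two entries with equal $t(x)$, the same one always wins.

We may therefore keep every list as a strictly convex chain, in the chunks of Lemma 2.3, with a slope stored at each link. Splitting and adding constants preserve convexity and slopes. After a concatenation, delete entries at the junction until the chain is convex again. The winner is found by searching the slopes for $s(y)$.

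There are $O(Km)$ nodes, deletions and chunk visits, and each costs $O(\log m)$. □

**Theorem 2.6.** *Let $F$ be a continuous distribution function given by an oracle. For every sample of $n$ points, (1) can be computed exactly:*

1. *in the plane, in $O(n\log n\,(\log\log n)^2)$ expected time, or in $O(n\log^2n)$ deterministic time;*
2. *in the plane, in $O(n\log n\log\log n)$ deterministic time if $F(x,y)=F_1(x)F_2(y)$;*
3. *in fixed dimension $d\ge3$, in $O(n^{d-1}\log n\,(\log\log n)^2)$ expected time.*

*Expectations are over the algorithm's own random choices, and its answer is always correct.*

*Proof.* Part 1 follows from Lemmas 1.1, 2.2 and 2.4. For a product distribution, both matrices of Lemma 1.1 have the form required by Lemma 2.5, which gives part 2.

For part 3, formula (2) holds with $d$ indices. Fix the last $d-2$ of them in all $O(n^{d-2})$ ways. Each choice selects a subset of the sample in $O(n)$ time. The corresponding sections of $F$ still give nonnegative mass to rectangles, so the proof of Lemma 1.1 and then Lemma 2.4 apply. □

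## 3 Lower bounds

### 3.1 From step functions to hard inputs

We look for inputs on which the supremum in (1) is attained in many places, each of which can be disturbed separately.

Let $V\subset\mathbb R^d$ be finite. Call $H$ **admissible** for $V$ if it is the distribution function of a finitely supported signed measure that has total mass zero and is nonnegative outside $V$.

**Lemma 3.1.** *Let $|V|\le n/3$, let $H_0,\dots,H_T$ be admissible for $V$, and let $\tau\in\{1,-1\}$. Suppose that:*

- *$\tau H_0\le0$ everywhere, while $\tau H_t$ is positive somewhere for each $t\ge1$;*
- *$H_t=H_0$ outside a compact box $Q_t$, and $Q_1,\dots,Q_T$ are disjoint.*

*Then there are $n$ points with distinct coordinates and $C^\infty$ distribution functions $F^0,\dots,F^T$ with the following property. Any algorithm that computes (1) with probability at least $2/3$ for each $F^t$ makes at least $T/3$ expected evaluations on $F^0$.*

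*Proof.* First let $\tau=1$. Put $w=1-|V|/n\ge2/3$, and let $\mu_t$ be the signed measure of $H_t$. Choose points $c^-$ and $c^+$ that lie, in every coordinate, strictly below and strictly above $V$ and all atoms. Let $\hat F_n$ and $\hat F^t$ be the distribution functions of

$$\frac1n\sum_{v\in V}\delta_v+w\delta_{c^+}\qquad\text{and}\qquad\frac1n\sum_{v\in V}\delta_v+w\delta_{c^-}+\varepsilon\mu_t.$$

The first is an empirical measure of $n$ points. The second is a probability measure for small $\varepsilon>0$. We have

$$\hat F^t(z)-\hat F_n(z)=w(\mathbf 1_{z\ge c^-}-\mathbf 1_{z\ge c^+})+\varepsilon H_t(z).$$

The bracket equals $1$ wherever $H_t\ne0$. So the maximum is $w$ for $t=0$ and exceeds $w$ for $t\ge1$.

Obtain $F^t$ by convolving the second measure with a smooth density on $[0,\gamma]^d$. Move each sample point down by less than $\gamma$ in each coordinate, so that all coordinates become distinct. Then $F^t-F_n\le\hat F^t-\hat F_n$. Equality holds at distance more than $\gamma$ from the axis-parallel hyperplanes through the atoms. For small $\gamma$ the supremum is therefore unchanged.

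Also $F_n-F^t\le1/3$, since the points near $c^+$ are counted only where all the mass near $c^-$ is counted. Hence $D=w$ for $F^0$, and $D>w$ for every other $F^t$.

The functions $F^t$ and $F^0$ differ only within distance $\gamma$ of $Q_t$ in each coordinate. These regions are disjoint for small $\gamma$. The algorithm behaves identically on $F^0$ and $F^t$ until it queries the $t$-th region. On $F^0$ it must therefore query that region with probability at least $1/3$. Summing over $t$ gives the bound.

For $\tau=-1$, exchange $c^-$ and $c^+$, reverse both displacements, and argue with $F_n-F^t$. □

### 3.2 The plane

We use the lattice

$$\Lambda=\{(a+b\sqrt2,\ a-b\sqrt2):a,b\in\mathbb Z\}.$$

Every nonzero $(x,y)\in\Lambda$ satisfies

$$|xy|=|a^2-2b^2|\ge1.\tag{4}$$

In particular, distinct lattice points differ in both coordinates.

Put $B=3+2\sqrt2<6$. The map $(x,y)\mapsto(Bx,y/B)$ preserves $\Lambda$, so $e_j=(B^j,B^{-j})\in\Lambda$. For an integer $s$, the coordinates of $(x,y)$ **at scale $s$** are $(B^{-s}x,B^sy)$. Write $\|\cdot\|_s$ for the maximum norm in these coordinates. At every scale, each point of the plane is within distance $(1+\sqrt2)/2$ of $\Lambda$.

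In this subsection $m$ is a large integer parameter. A box with sides $\Theta(B^m)$ and $\Theta(1)$ contains $\Theta(B^m)$ lattice points, as one sees at scale $\lfloor m/2\rfloor$. Let

$$P=\Lambda\cap\big([0,2B^m]\times[0,2]\big).$$

An **edge** of level $j\in\{0,\dots,m-1\}$ is a pair $p,p+e_j\in P$, called its tail and head. Each lattice point of $[0,B^m]\times[0,1]$ is the tail of $m$ edges, so there are $\Omega(mB^m)$ edges.

**Lemma 3.2.** *There is a function $\psi:P\to\{0,\dots,m\}$ that increases by exactly $1$ from tail to head on at least a quarter of the edges.*

*Proof.* The $2^m$ sums $\sum_{j\in S}e_j$, for $S\subseteq\{0,\dots,m-1\}$, are distinct because $B>2$. Call their set the cube. Put the finitely many lattice translates of the cube that meet $P$ in random order. If the first translate containing $p$ represents it by the set $S$, put $\psi(p)=|S|$.

Consider an edge $p,p+e_j$. At most $2^{m+1}$ translates contain one of its ends. Exactly $2^{m-1}$ represent $p$ by a set $S$ without $j$, and these represent $p+e_j$ by $S\cup\{j\}$. With probability at least $1/4$, one of the latter comes first. Some order does at least as well as the average. □

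Fix such a $\psi$, and call the edges on which it increases by $1$ **good**. The **corner** of a good edge $p,p+e_j$ is the point $z=p+(B^j,0)$. It has the second coordinate of the tail and the first coordinate of the head. So it determines the edge, and it is not a lattice point. Let $Z$ be the set of corners. Then $|Z|=\Omega(mB^m)$.

Put $\theta=1/50$. Call a point $w$ **isolated** if for some $s\in\{-1,\dots,m\}$ we have $\|w-z\|_s>\theta$ for all $z\in Z$.

**Lemma 3.3.** *Let $p,p'\in P$ and $w=(p'_x,p_y)$. Then $w$ is isolated, or $p=p'$, or $w\in Z$, or $\psi(p')-\psi(p)\ge2$.*

*Proof.* For a corner $z$ of level $j$, let $a_s(z)$ be its tail if $j\le s$ and its head if $j>s$. At scale $s$, the vector $z-a_s(z)$ is $(B^{j-s},0)$ or $(0,-B^{s-j})$, respectively. In both cases it lies in $[0,1]\times[-1/B,0]$.

Suppose $\|z-z'\|_s\le7\theta$. At scale $s$, the lattice vector $a_s(z)-a_s(z')$ then has coordinates bounded in absolute value by $1+7\theta$ and $1/B+7\theta$. Their product is below $1$, so (4) gives

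$$a_s(z)=a_s(z').\tag{5}$$

Now let $w$ be non-isolated. For each $s$ choose $z_s\in Z$ with $\|w-z_s\|_s\le\theta$, and put $r_s=a_s(z_s)$.

The point $r_m$ is a tail. At scale $m$ the coordinates of $r_m-p$ are bounded by $3+\theta$ and $\theta$, so $r_m=p$ by (4). The point $r_{-1}$ is a head. At scale $-1$ the coordinates of $r_{-1}-p'$ are bounded by $\theta$ and $3/B+\theta$, so $r_{-1}=p'$.

For $s<m$ we have $\|z_s-z_{s+1}\|_s\le(1+B)\theta<7\theta$. By (5), $r_s=a_s(z_{s+1})$. This equals $r_{s+1}$ unless $z_{s+1}$ has level $s+1$. In that case $r_{s+1}$ and $r_s$ are the tail and head of a good edge.

Thus $p'$ is reached from $p$ along $k\ge0$ good edges, and $\psi(p')-\psi(p)=k$. If $k=0$ then $p=p'$. If $k=1$ then $w\in Z$. □

Let $\mathcal R$ consist of the closed rectangles $R(r,i)$ with lower left vertex $r$ and upper right vertex $r+e_i$, where

$$r\in\Lambda\cap\big([-B^m,2B^m]\times[-1,2]\big),\qquad 0\le i<m.$$

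**Lemma 3.4.** *Every corner lies in exactly $m$ rectangles of $\mathcal R$, and in the interior of none.*

*Proof.* Let $z=p+(B^j,0)$. For $i\ge j$ it lies on the bottom side of $R(p,i)$. For $i<j$ it lies on the right side of $R(p+e_j-e_i,i)$.

For fixed $i$, the rectangles $R(r,i)$ are unit squares at scale $i$. By (4), two of them meet only if they differ by $\pm e_i$, and then their only common point is a lattice point. So $z$ lies in exactly one rectangle for each $i$. □

**Theorem 3.5.** *Any algorithm that computes (1) in the plane with probability at least $2/3$, given oracle access to $F$, makes $\Omega(n\log n)$ expected evaluations on some input. This holds even if $F$ is $C^\infty$ and the sample has distinct coordinates.*

*Proof.* We construct a step function $G\ge0$ that vanishes near every corner and has only $O(B^m)$ positive atoms.

For each isolated point $w=(p'_x,p_y)$ with $p,p'\in P$, take a scale witnessing its isolation. At that scale choose two points of the finer lattice $\frac1{200}\Lambda$, at distance less than $\theta/2$ from $w-(\theta/2,\theta/2)$ and from $w+(\theta/2,\theta/2)$. They are the lower left and upper right vertices of a rectangle $C_w$. Its interior contains $w$, and its closure contains no corner. All the chosen vertices lie in $[-B^m,3B^m]\times[-1,3]$, so only $O(B^m)$ different ones occur.

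For small $\zeta>0$, let $S(w)$ be the square with centre $w$ and side $2\zeta$. For $R\in\mathcal R$, let $R^+$ and $R^-$ be $R$ enlarged and shrunk by $\zeta$ on every side. Let $U$ be a large square containing all these sets and all $C_w$. Take all of them to be half-open, of the form $[x,x')\times[y,y')$.

Put $L=m(m+2)$ and define

$$\alpha(x)=\begin{cases}m(\psi(p)-1)&\text{if }x\in[p_x-\zeta,p_x+\zeta),\ p\in P,\\ L&\text{otherwise,}\end{cases}$$

$$\beta(y)=\begin{cases}-m\psi(p)&\text{if }y\in[p_y-\zeta,p_y+\zeta),\ p\in P,\\ L&\text{otherwise,}\end{cases}$$

$$G=(\alpha(x)+\beta(y)-m)\mathbf 1_U+\sum_{R\in\mathcal R}(\mathbf 1_{R^+}+\mathbf 1_{R^-})+L\sum_{p\in P}\mathbf 1_{S(p)}+L\sum_w\mathbf 1_{C_w}.\tag{6}$$

Choose $\zeta$ so small that:

- the intervals defining $\alpha$ have disjoint closures, and so do those defining $\beta$;
- $S(w)\subset C_w$ for each isolated $w$ considered above;
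- for $z\in Z$, the square $S(z)$ misses every $C_w$ and every $R^-$, and it misses $R^+$ unless $z\in R$.

*Values of $G$.* Let $z\in Z$. On $S(z)$ we have $\alpha+\beta=0$, because the edge of $z$ is good. The sum over $\mathcal R$ equals $m$ there by Lemma 3.4, and the last two sums vanish. So $G=0$ on $S(z)$.

Next, $G\ge0$ everywhere. It vanishes outside $U$. Since $\alpha\ge-m$ and $\beta\ge-m^2$, the first term of (6) is at least $-L$, and it is nonnegative if $\alpha$ or $\beta$ takes the value $L$. Every remaining point lies in a square $S(w)$ with $w=(p'_x,p_y)$, so Lemma 3.3 applies. If $w$ is isolated or $p=p'$, one of the last two sums contributes $L$. If $w\in Z$, then $G=0$. Otherwise $\alpha+\beta\ge m$.

*Atoms of $G$.* The indicator of a half-open rectangle is the distribution function of a signed measure. This measure has mass $+1$ at the lower left and upper right vertices, and $-1$ at the other two. The first term of (6) has $O(B^m)$ atoms, all on the boundary of $U$.

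Let $V$ consist of these boundary atoms and of the lower left and upper right vertices of all other rectangles in (6). For $R^\pm$ and $S(p)$ those vertices have the form $r\pm(\zeta,\zeta)$, with $r\in\Lambda\cap([-B^m,3B^m]\times[-1,3])$. Hence $|V|=O(B^m)$, and $H_0=-G$ is admissible for $V$.

For $z=p+(B^j,0)\in Z$ put $H_z=H_0+\mathbf 1_{S(z)}$. This removes unit mass at $z+(\zeta,-\zeta)$ and $z+(-\zeta,\zeta)$, and removes no other mass. These two points are the lower right vertices of $R(p,j)^+$ and $R(p,j)^-$. Each therefore lies in $V$ or has mass at least $1$ under $H_0$. So $H_z$ is admissible.

We have $H_0\le0$ and $H_z(z)=1$, and the squares $S(z)$ have disjoint closures. Take $m$ with $B^m=\Theta(n)$ and $|V|\le n/3$. Lemma 3.1 applies with $\tau=1$ and $T=|Z|=\Omega(n\log n)$. □

### 3.3 Higher dimensions

**Theorem 3.6.** *For fixed $d\ge3$, any algorithm that computes (1) in $\mathbb R^d$ with probability at least $2/3$, given oracle access to $F$, makes $\Omega(n^{d-1})$ expected evaluations on some input. This holds even if $F$ is $C^\infty$ and the sample has distinct coordinates.*

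*Proof.* Choose $t=\Theta(n)$ with $t\equiv d\pmod2$ and $dt+2\le n/3$. The function

$$\varphi(s)=3^{s-t}-1-(s-t)$$

is nonnegative on the integers and vanishes at $s=t$.

Take the signed measure on $\{0,\dots,t\}^d$ whose distribution function at a grid point $i$ is $\varphi(i_1+\dots+i_d)$. Add an atom of mass $-\varphi(dt)$ at $(t+1,\dots,t+1)$. The result has total mass zero, and its distribution function $H_0$ is nonnegative.

Suppose a grid point has coordinate sum $s$ and exactly $r\ge2$ nonzero coordinates. Its mass is the $r$-th backward difference of $\varphi$ at $s$, which is $(2/3)^r3^{s-t}>0$. So $H_0$ is admissible for the set $V$ formed by the added point and the $dt+1$ grid points on the axes.

There are $\Theta(t^{d-1})$ grid points $i$ whose coordinates are all odd and sum to $t$. For each of them put

$$H_i=H_0-\varepsilon\mathbf 1_{i+[0,1)^d}.$$

Only the masses at the vertices of this cube change. They are all positive, so $H_i$ is admissible for small $\varepsilon>0$. Moreover $H_i(i)<0$, and the closed cubes are disjoint. Apply Lemma 3.1 with $\tau=-1$. □

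## 4 Implementation

We have not implemented the algorithms. The deterministic method of Lemma 2.2 needs only arrays and prefix sums, and is the natural one to try in practice.

That method also tolerates an inexact oracle. Suppose every value of $F$ has error at most $\delta$. The column chosen at a split is then within $2\delta$ of the best entry of its list at the middle row. By the Monge property, on each half of the slab it is at most $2\delta$ worse than any entry withheld from that half. Each of the $m=O(\log n)$ levels thus loses at most $2\delta$, and the reported statistic is within $O(\delta\log n)$ of (1).

In the plane, a factor $(\log\log n)^2$ separates Theorems 2.6 and 3.5. We do not know whether it can be removed.

## References

[1] A. Kolmogorov, *Sulla determinazione empirica di una legge di distribuzione*. Giornale dell'Istituto Italiano degli Attuari 4, 1933.

[2] J. A. Peacock, *Two-dimensional goodness-of-fit testing in astronomy*. Monthly Notices of the Royal Astronomical Society 202, 1983.

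[3] A. Justel, D. Peña, R. Zamar, *A multivariate Kolmogorov–Smirnov test of goodness of fit*. Statistics and Probability Letters 35, 1997.

[4] G. Fasano, A. Franceschini, *A multidimensional version of the Kolmogorov–Smirnov test*. Monthly Notices of the Royal Astronomical Society 225, 1987.

[5] K. Zawistowski, *Algorithm for exact evaluation of bivariate two-sample Kolmogorov-Smirnov statistics in O(n log n) time*. Preprint, 2019.

[6] P. M. Jacobs, F. Namjoo, J. M. Phillips, *Efficient and stable multi-dimensional Kolmogorov-Smirnov distance*. arXiv:2504.11299, 2025.

[7] D. P. Dobkin, D. Eppstein, D. P. Mitchell, *Computing the discrepancy with applications to supersampling patterns*. ACM Transactions on Graphics 15, 1996.

[8] A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, R. Wilber, *Geometric applications of a matrix-searching algorithm*. Algorithmica 2, 1987.

[9] K. L. Clarkson, P. W. Shor, *Applications of random sampling in computational geometry, II*. Discrete and Computational Geometry 4, 1989.

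[10] T. M. Chan, *(Near-)linear-time randomized algorithms for row minima in Monge partial matrices and related problems*. Proceedings of SODA, 2021.

[11] M. M. Klawe, *Superlinear bounds for matrix searching problems*. Journal of Algorithms 13, 1992.

[12] G. Tardos, *On 0–1 matrices and small excluded submatrices*. Journal of Combinatorial Theory, Series A 111, 2005.
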